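# BE-Q-Learning: Ordinary Q-Learning Survives the Continuous-Time Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study ordinary Q-learning with linear features when off-policy data are sampled from a controlled diffusion at a small interval $\Delta t$. Action values then differ by only $O(\Delta t)$, and it is commonly argued that a fixed approximation error must drown this signal. The continuous-time $Q$-function of Zhu (2026) avoids the difficulty by rescaling the action gap before learning. We show that, for standard product features, the rescaling can be left until after learning.

We consider drift-controlled, uniformly elliptic diffusions on the torus. Once the basis is finer than a threshold independent of $\Delta t$ and of the discount rate $\beta$, the unmodified projected Bellman operator is a contraction in a suitable norm, with the tabular modulus $e^{-\beta\Delta t}$. Its rescaled fixed point satisfies an oracle inequality with a constant independent of $\Delta t$. For finitely many actions, both results extend to a single batch of $N$ transitions, with statistical error $O((N\Delta t)^{-1/2})$. Two counterexamples show that success depends on how the feature space meets the action-independent functions.

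## 1 Introduction

Reinforcement learning (RL) is often applied to physical systems by sampling them at an interval $\Delta t$ and treating the result as a Markov decision process. The simplest method is then Q-learning on the discrete-time Bellman equation. Following Zhu (2026), we call it *BE-Q*. It uses one unknown function, takes no derivatives, and does not need to know the behavior policy.

Much of continuous-time RL (CTRL) starts from an objection to this method. An action held for time $\Delta t$ changes the value by $O(\Delta t)$, so the discrete-time $Q$-function collapses to the state value (Baird, 1994; Tallec et al., 2019; Jia and Zhou, 2023). Zhu (2026) restores the action gap by applying the map

$$
\mathcal RQ=V_Q+\frac{Q-V_Q}{1-\gamma},\qquad V_Q=\max_aQ(\cdot,a),\qquad \gamma=e^{-\beta\Delta t},\tag{1}
$$

or its analogue for a fixed policy, and letting $\Delta t\to0$. The limit solves a closed equation, and PhiBE-Q-learning projects that equation onto a linear basis. Section 4.1.2 of that paper reports that BE-Q deteriorates on a fixed misspecified basis as $\Delta t\to0$. The explanation offered is that model error masks the $O(\Delta t)$ signal.

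This raises a question about the order of the two operations. *If one projects first and rescales afterwards, does one still recover the continuous-time $Q$-function?* The answer appears to be no, since (1) divides errors by $1-\gamma\approx\beta\Delta t$. Moreover, off-policy linear Q-learning need not converge at all.

We show in two steps that the answer is yes for standard features. First, we split each iterate into an action-independent part and a remainder of order $\Delta t$. If the first part belongs to the feature space, regression reproduces it exactly, so approximation error is committed only on the remainder. Second, we view the two parts as a feedback loop and compare it with the exact controlled chain. That chain mixes at a rate independent of the policies and of $\Delta t$, which gives stability without help from the discount.

**Contributions.**

- We prove global convergence of BE-Q at the tabular rate for every $\beta>0$ (Theorem 3.4). No relation between the resolution of the basis and $\Delta t$ is required. For splines, any Lipschitz behavior policy bounded away from zero is allowed.
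- We prove an oracle inequality for the rescaled solution and its greedy policy, uniformly in $\Delta t$ (Theorem 3.5). We extend both results to finite data (Theorem 3.6).
- We identify two mechanisms by which BE-Q does fail as $\Delta t\to0$. Both can occur when the continuous-time $Q$-function is exactly representable (Theorems 4.1 and 4.2).

### 1.1 Related work

#### 1.1.1 Standard discrete-time RL

Least-squares value iteration can diverge (Tsitsiklis and Van Roy, 1996). Classical positive results assume a sup-norm nonexpansive approximator (Gordon, 1995), a restrictive relation between the behavior and greedy policies (Melo et al., 2008), or a small inherent Bellman error, which is then multiplied by $(1-\gamma)^{-2}$ (Munos and Szepesvári, 2008). Lee and Lim (2026) reduce convergence to a joint spectral radius condition. We use the same linearization of the maximum, and our work lies in proving such a condition uniformly in $\Delta t$.

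#### 1.1.2 Continuous-time RL

Mou and Zhu (2024) showed that ellipticity keeps the approximation factor of projected *policy evaluation* bounded as $\Delta t\to0$, under the stationary distribution.

The closest result for control is that of Mou (2026), who proves oracle inequalities for drift-controlled diffusions on $\mathbb R^d$ with general convex classes. That algorithm uses separate value and advantage classes and a known behavior policy. It also uses a Sobolev proximal step, introduced because the standard projected update may not converge. Our function classes are more special, but our results concern the standard update itself.

Bayraktar and Kara (2022) treat ordinary Q-learning with state quantization. Their bounds require the quantization to be refined along with $\Delta t$.

#### 1.1.3 PhiBE

Zhu (2026) proves population convergence of PhiBE-Q-learning when $\beta>C_{\max}C_{\mathcal L^*}$. This threshold grows with the basis. For Brownian motion on the circle, uniform sampling and trigonometric polynomials of degree $k$, it is at least $2\pi^2k^2$. Yao et al. (2026) give a local finite-sample guarantee for PhiBE policy iteration under smoothness assumptions on the policy-averaged features. We need neither a large discount nor smoothness of the maximized function.

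#### 1.1.4 Galerkin methods

Deducing stability on fine spaces from stability of the exact problem is an idea of Schatz (1974). We combine it with a small-gain argument (Zames, 1966) and the extremal norm of Rota and Strang (1960).

### 1.2 Notation and Organization

**Notation.** The data distribution is $\mu$, and its state marginal has density $\rho$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$. We regard $H=L^2(\rho)$ as the subspace of action-independent functions, and $H^k$ denotes the Sobolev spaces. For a Borel randomized policy $w$, set

$$
\|Q\|_*=\Big\|\sup_a|Q(\cdot,a)|\Big\|,\qquad \mathbb E_wQ(s)=\int Q(s,a)\,w(da|s),\qquad f^\circ=f-\int f\rho\,ds .
$$

Both $\|Q\|$ and $\|\mathbb E_wQ\|$ are at most $\|Q\|_*$.

The positive constants $C,\omega,\epsilon_0$ depend only on the dynamics, on $\mu$, and on the constant $C_0$ of Assumption 2. They do not depend on $\Delta t$, $\beta$, the reward, or the size of the basis.

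**Organization.** Section 2 describes the setting. Section 3 proves the positive results, and Section 4 gives the counterexamples. Two proofs are deferred to the appendices.

## 2 Preliminary

### 2.1 Stochastic optimal control

The state lies in $\mathbb T^d=(\mathbb R/\mathbb Z)^d$. The action lies in a compact, possibly finite, subset $\mathcal A$ of a Euclidean space. The dynamics and the value of a feedback policy are

$$
ds_t=b(s_t,a_t)\,dt+\sigma(s_t)\,dB_t,\qquad V^\pi(s)=\mathbb E_s\int_0^\infty e^{-\beta t}r(s_t,\pi(s_t))\,dt .
$$

**Assumption 1.** The $d\times d$ matrix $\sigma$ is smooth and invertible. The functions $b$ and $r$ are continuous, and Lipschitz in $s$ uniformly in $a$.

Let $\Sigma=\sigma\sigma^\top$ and $\mathcal L=b\cdot\nabla+\frac12\Sigma:\nabla^2$. The optimal value $V^*$ is the $C^2$ solution of $\beta V^*=\max_a(r+\mathcal LV^*)$ (Fleming and Soner, 2006). This equation shows that $\Sigma:\nabla^2V^*$ is Lipschitz, so $V^*\in H^3$. The continuous-time optimal $Q$-function of Zhu (2026) is

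$$
Q^*=\beta^{-1}(r+\mathcal LV^*),\qquad V_{Q^*}=V^* .
$$

### 2.2 Reinforcement learning

Let $0<\Delta t\le1$. A transition $(s,a,s')$ is generated by drawing $(s,a)\sim\mu$ and holding $a$ for time $\Delta t$. We write $\mathcal Pf(s,a)=\mathbb E[f(s')\mid s,a]$. Throughout,

$$
\mu(ds,da)=\rho(s)\,\pi_b(a|s)\,ds\,\nu(da).
$$

Here $\rho$ is smooth and positive, $\nu$ is a probability measure with support $\mathcal A$, and the behavior density $\pi_b$ lies between two positive constants. The density $\rho$ need not be invariant under any policy.

Let $\mathcal V$ be a $p$-dimensional space of continuous state–action functions that contains the constants. Let $\Phi$ be a basis of $\mathcal V$, and let $\Pi_\Phi$ be the orthogonal projection onto it. The Gram-preconditioned BE-Q iteration of Zhu (2026) is

$$
Q_{n+1}=(1-\alpha_n)Q_n+\alpha_n\mathcal BQ_n,\qquad \mathcal BQ=\Pi_\Phi(\Delta t\,r+\gamma\mathcal PV_Q).\tag{2}
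$$

For $\alpha_n=1$ this is fitted Q-iteration. The functions $Q$ and $\mathcal RQ$ have the same maximum and the same greedy actions, so the rescaling serves only to measure the error.

### 2.3 A reversible reference diffusion

The analysis compares every action with the generator

$$
\mathcal L_0f=\frac1{2\rho}\nabla\cdot(\rho\Sigma\nabla f),\qquad \mathcal L=\mathcal L_0+c\cdot\nabla,\qquad c=b-\frac{\nabla\cdot(\rho\Sigma)}{2\rho}.
$$

The operator $\mathcal L_0$ is self-adjoint in $H$ and has a spectral gap. Moreover, $\|\mathcal L_0f\|\asymp\|f^\circ\|_{H^2}$ and $-\langle f,\mathcal L_0f\rangle\asymp\|f^\circ\|_{H^1}^2$. Define

$$
P_t=e^{t\mathcal L_0},\quad P=P_{\Delta t},\quad \Lambda=\frac{I-P}{\Delta t},\quad D=\frac{\mathcal P-P}{\Delta t},\quad |f|_\Lambda^2=\langle f,\Lambda f\rangle .
$$

Thus $\Lambda=\ell(-\mathcal L_0)$, where $\ell(x)=(1-e^{-x\Delta t})/\Delta t$ satisfies

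$$
xe^{-x\Delta t}\le\ell(x)\le\min(x,1/\Delta t),\qquad x-\ell(x)\le\sqrt{\Delta t}\,x^{3/2}.\tag{3}
$$

We take $\omega$ small enough that $\Lambda\ge2\omega$ on mean-zero functions for all $\Delta t\le1$. In particular, $\|f^\circ\|\le C|f|_\Lambda$ and $|f|_\Lambda\le C\|\Lambda f\|$.

**Lemma 2.1.** *After decreasing $\omega$ if necessary, the following hold for $f\in H$.*

(a) $\|\mathcal Pf\|_*\le C\|f\|$ *and* $\|Df\|_*\le C|f|_\Lambda$.

(b) *If $f\in H^2$, then* $\|Df-c\cdot\nabla f\|_*\le C\sqrt{\Delta t}\,\|\mathcal L_0f\|$.

(c) *Write $\mathcal P_w=\mathbb E_w\mathcal P$. For all policies $w_1,\dots,w_n$,*
$$\|(\mathcal P_{w_1}\cdots\mathcal P_{w_n}f)^\circ\|\le Ce^{-2\omega n\Delta t}\|f\|.$$

(d) *A random transition satisfies* $\mathbb E(f(s')-f(s))^2\le C\Delta t\,|f|_\Lambda^2$.

Appendix A contains the proof.

## 3 BE-Q-Learning

### 3.1 Stability of the linearized iteration

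Let $W$ be the space of action-independent members of $\mathcal V$, and let $\Pi$ be the orthogonal projection of $H$ onto $W$.

**Assumption 2** (Features). There are $C_0\ge1$, $h\in(0,1]$ and $\delta\ge0$ with the following properties.

- **(A1)** $\|Q\|_*\le C_0\|Q\|$ for $Q\in\mathcal V$.
- **(A2)** $W\subset H^2$, and $\|\chi\|_{H^2}\le C_0h^{-1}\|\chi\|_{H^1}$ for $\chi\in W$. For each $f\in H^2$ there are $\chi\in W$ and $g\in\mathcal V$ with
$$h^{-2}\|f-\chi\|+h^{-1}\|f-\chi\|_{H^1}+\|\chi\|_{H^2}+h^{-1}\|c\cdot\nabla f-g\|_*\le C_0\|f\|_{H^2}.$$
- **(A3)** $\|(I-\Pi)\mathbb E_{\pi_b}Q\|\le\delta\|Q\|$ for $Q\in\mathcal V$.

Both assumptions are in force throughout this section. We set

$$\epsilon=h+\delta+\sqrt{\Delta t}.$$

**Remark 3.1** (Interpretation). The best constant in (A1) is within a factor $\sqrt2$ of the constant $C_{\max}$ of Zhu (2026). Condition (A2) says that the basis has resolution $h$. Condition (A3) says that $\mathcal V$ is nearly closed under averaging out the action. For $f\in H$ and $Q\in\mathcal V$ we have $\langle\Pi_\Phi f-\Pi f,Q\rangle=\langle f,(I-\Pi)\mathbb E_{\pi_b}Q\rangle$. Hence (A3) gives

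$$\|\Pi_\Phi f-\Pi f\|\le\delta\|f\|.\tag{4}$$

**Remark 3.2** (Sufficient conditions). Let $\mathcal V=W\otimes U$. Here $U$ is a fixed finite-dimensional space of continuous functions of $a$ that contains $1$ and the components of every $b(s,\cdot)$. This covers finite action sets with one block of coefficients per action. It also covers control-affine dynamics with features quadratic in $a$. Equivalence of norms on $U$ gives (A1).

Let $W$ consist of trigonometric polynomials of degree at most $1/h$, or of periodic tensor-product splines of a fixed degree at least two on a uniform mesh of size $h$. The usual approximation and inverse estimates give (A2), with $C_0$ independent of $h$.

If $\pi_b$ does not depend on $s$, then $\delta=0$. For splines, $\delta=O(h)$ whenever $\pi_b$ is Lipschitz in $s$ uniformly in $a$. Indeed, $\mathbb E_{\pi_b}Q$ is a sum of products $e\chi$, with $e$ a fixed Lipschitz function and $\chi=\sum_i\theta_iB_i$ a B-spline expansion. Choosing $x_i\in\operatorname{supp}B_i$ gives

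$$\Big|e\chi-\sum_i\theta_ie(x_i)B_i\Big|\le O(h)\sum_i|\theta_i|B_i .$$

The right side has norm $O(h)\|\chi\|$ by the $L^2$ stability of B-splines.

We first compare the projected and exact reference dynamics. For $u\in W$, $\bar u\in H^2$ and $m\in H$, put

$$\mathcal N(u,\bar u,m)=\|m\|+\|\Lambda u\|+\|\mathcal L_0\bar u\|+h^{-1}|u-\bar u|_\Lambda .$$

**Lemma 3.1.** *Let $z\in\mathbb C$ with $|z|\ge e^{-\omega\Delta t}$. Suppose that complex-valued, mean-zero functions $u,\bar u,m$ satisfy*

$$zu=\Pi P(u+\Delta t\,m),\qquad z\bar u=P(\bar u+\Delta t\,m).$$

*Then $\mathcal N(u,\bar u,m)\le C\|m\|$.*

*Proof.* With $\lambda=(z-1)/\Delta t$, the equations read

$$\Pi(\lambda+\Lambda)u=\Pi Pm,\qquad(\lambda+\Lambda)\bar u=Pm .$$

Thus $u$ is a Galerkin approximation of $\bar u$. For $x\in[0,1-2\omega\Delta t]$ we have $|z-x|\ge1-\omega\Delta t-x\ge(1-x)/2$, and hence $|z-1|\le3|z-x|$. Therefore

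$$|\lambda|+l\le5|\lambda+l|\qquad\text{for }l\in[2\omega,1/\Delta t].\tag{5}$$

By the spectral theorem and (3), each of $|\lambda|\|\bar u\|$, $\|\Lambda\bar u\|$ and $\|\mathcal L_0\bar u\|$ is at most $5\|m\|$.

Let $\|f\|_\lambda^2=|\lambda|\|f\|^2+|f|_\Lambda^2$. Applying (5) to the Rayleigh quotient of $\Lambda$ gives $\|f\|_\lambda^2\le5|\langle(\lambda+\Lambda)f,f\rangle|$ for mean-zero $f$. Galerkin orthogonality then yields

$$\|u-\bar u\|_\lambda\le5\inf_{\chi\in W}\|\bar u-\chi\|_\lambda .$$

If $|\lambda|\le h^{-2}$, take $\chi$ from (A2). Otherwise take $\chi=0$ and use $\|\bar u\|_\lambda^2\le50\|m\|^2/|\lambda|$. In both cases $|u-\bar u|_\Lambda\le Ch\|m\|$.

It remains to bound $\Lambda u$. Let $\tau$ be the spectral measure of $-\mathcal L_0$ at some $\chi\in W$. Since $\ell(x)/x$ is decreasing, Chebyshev's integral inequality for the measure $x\,d\tau$ gives

$$\int x\ell\,d\tau\int x\,d\tau\le\int x^2d\tau\int\ell\,d\tau .$$

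Together with $\ell^2\le x\ell$ and the inverse estimate in (A2), this shows that $\|\Lambda\chi\|\le Ch^{-1}|\chi|_\Lambda$ on $W$. Now let $\chi$ be the approximant of $\bar u$ from (A2). Then

$$\|\Lambda u\|\le\|\mathcal L_0\chi\|+Ch^{-1}|u-\chi|_\Lambda\le C\|m\|.\qquad\square$$

Next, define $\widehat D$ by $\Pi_\Phi\mathcal P=\Pi P+\Delta t\,\widehat D$. This is the projected counterpart of $\mathcal P=P+\Delta t\,D$.

**Lemma 3.2.** *Let $u\in W$, $\bar u\in H^2$ and $m\in H$. Put $v=u+\Delta t\,m$, $\bar v=\bar u+\Delta t\,m$ and $\mathcal N=\mathcal N(u,\bar u,m)$. Then*

$$\|\widehat Dv-D\bar v\|_*\le C\epsilon\,\mathcal N,\qquad\|D\bar v\|_*^2\le C\|\bar v^\circ\|\,\mathcal N,\qquad\|\bar v^\circ\|\le C\mathcal N .$$

*Proof.* Since $Pv=u+\Delta t(Pm-\Lambda u)$ and $\Pi_\Phi u=\Pi u$,

$$\widehat Dv=\Pi_\Phi Dv+(\Pi_\Phi-\Pi)(Pm-\Lambda u).\tag{6}$$

By (A1) and (4), the last term has $*$-norm at most $C\delta\mathcal N$.

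Take $g\in\mathcal V$ from (A2) for $f=\bar u^\circ$. Lemma 2.1(b) gives $\|D\bar u-g\|_*\le C\epsilon\mathcal N$. We also have $|\bar v-\bar u|_\Lambda\le\sqrt{\Delta t}\,\|m\|$ and $|v-\bar v|_\Lambda\le h\mathcal N$. So Lemma 2.1(a) gives

$$\|Dv-g\|_*+\|D\bar v-g\|_*\le C\epsilon\mathcal N .$$

Since $\|\Pi_\Phi Dv-g\|_*\le C_0\|Dv-g\|$, the first claim follows.

The other two claims follow from Lemma 2.1(a), the spectral gap, and the bounds $|\bar v|_\Lambda^2\le\|\bar v^\circ\|\|\Lambda\bar v\|$ and $\|\Lambda\bar v\|\le\mathcal N$. $\square$

Identity (6) is where the factor $1/\Delta t$ disappears. Both projections reproduce the order-one part $u$ exactly.

To allow for sampling error later, we prove stability for a perturbed family of maps. Define a seminorm on $\mathcal V$ by

$$[q]=\inf_{u\in W}\big(\Delta t\|\Lambda u\|+\|q-u\|\big).$$

Let $\mathfrak F_\eta$ be the set of linear maps $\Pi_\Phi\mathcal P\mathbb E_w+\Xi$ on $\mathcal V$, where $w$ is any policy and $\|\Xi q\|\le\eta[q]$ for all $q\in\mathcal V$.

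**Proposition 3.3.** *There is $\epsilon_0>0$ such that the following hold whenever $\epsilon,\eta\le\epsilon_0$.*

1. *Every finite product of maps in $\mathfrak F_\eta$ has operator norm at most $C\Delta t^{-1/2}$.*
2. *Suppose that $q=\gamma Fq+\Delta t\,y$, with $q,y\in\mathcal V$ and $F\in\mathfrak F_\eta$. Then some $u\in W$ satisfies*
$$(1-\gamma)\|u\|+\|q-u\|\le C\Delta t\|y\|.$$

*Proof.* **Part 1.** Let $q_{n+1}=(\Pi_\Phi\mathcal P\mathbb E_{w_n}+\Xi_n)q_n$. Starting from $v_{-1}=\bar v_{-1}=0$, define

$$v_n=\mathbb E_{w_n}q_n,\qquad u_n=\Pi Pv_{n-1},\qquad g_n=\frac{q_n-u_n}{\Delta t},\qquad m_n=\mathbb E_{w_n}g_n,$$

$$\bar u_n=P\bar v_{n-1},\qquad\bar v_n=\bar u_n+\Delta t\,m_n .$$

Then $v_n=u_n+\Delta t\,m_n$, and $g_n=\widehat Dv_{n-1}+y_n$ with $y_n\in\mathcal V$ satisfying

$$y_0=q_0/\Delta t,\qquad\|y_{n+1}\|=\|\Xi_nq_n\|/\Delta t\le\eta\big(\|\Lambda u_n\|+\|g_n\|\big).\tag{7}$$

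Write $\mathcal N_n=\mathcal N(u_n,\bar u_n,m_n)$ and $\mathcal N_{-1}=0$. Fix $n_0$. For a sequence of functions or numbers, put

$$\|x\|_\omega^2=\sum_{n=0}^{n_0}e^{2\omega n\Delta t}\|x_n\|^2.$$

Delaying a sequence by one step increases this norm by at most the factor $e^{\omega}$.

*The response to $m$.* The sequences $u$ and $\bar u$ are obtained from $m$ by the time-invariant recursions

$$u_{n+1}=\Pi P(u_n+\Delta t\,m_n),\qquad\bar u_{n+1}=P(\bar u_n+\Delta t\,m_n),\qquad u_0=\bar u_0=0 .$$

In these recursions, replace $m_n$ by zero for $n>n_0$. This changes nothing up to time $n_0$. Then take mean-zero parts, an operation that commutes with $P$ and $\Pi$. The resulting sequences are $O(e^{-2\omega n\Delta t})$ as $n\to\infty$. Their transforms $\sum_nx_n^\circ z^{-n}$ therefore converge on the circle $|z|=e^{-\omega\Delta t}$, where they satisfy the equations of Lemma 3.1. Each term of $\mathcal N$ is a Hilbert seminorm, and the last three ignore constants. Parseval's identity gives

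$$\|\mathcal N\|_\omega\le C\|m\|_\omega.\tag{8}$$

*Closing the loop.* Set $f_n=\mathbb E_{w_n}(\widehat Dv_{n-1}-D\bar v_{n-1}+y_n)$. Then

$$m_n=\mathbb E_{w_n}D\bar v_{n-1}+f_n,\qquad\bar v_n=\mathcal P_{w_n}\bar v_{n-1}+\Delta t\,f_n.\tag{9}$$

By Lemma 3.2, (A1) and (8),

$$\|f\|_\omega\le C\epsilon\|m\|_\omega+C\|y\|_\omega.\tag{10}$$

The second equation in (9) is the exact controlled chain with a forcing term. Lemma 2.1(c) and Young's convolution inequality give

$$\|\bar v^\circ\|_\omega\le C\Delta t\sum_{j\ge0}e^{-\omega j\Delta t}\,\|f\|_\omega\le C\|f\|_\omega .$$

The first equation in (9), Lemma 3.2 and (8) now imply

$$\|m\|_\omega\le C\|f\|_\omega^{1/2}\|m\|_\omega^{1/2}+\|f\|_\omega .$$

Hence $\|m\|_\omega\le C\|f\|_\omega$. For small $\epsilon_0$, (10) gives $\|m\|_\omega\le C\|y\|_\omega$.

*Absorbing the perturbation.* Lemma 3.2 gives $\|g_n\|\le C\mathcal N_{n-1}+\|y_n\|$. Therefore

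$$\|m\|_\omega+\|\Lambda u\|_\omega+\|g\|_\omega\le C\|y\|_\omega.\tag{11}$$

By (7), $\|y\|_\omega\le\|q_0\|/\Delta t+C\eta\|y\|_\omega$. For small $\epsilon_0$ we obtain $\|y\|_\omega\le2\|q_0\|/\Delta t$. Finally, $\Pi P$ has norm at most one, so Cauchy–Schwarz and (11) give

$$\|q_{n_0}\|\le\Delta t\sum_{n<n_0}\|m_n\|+\Delta t\|g_{n_0}\|\le C\sqrt{\Delta t}\,\|y\|_\omega\le C\Delta t^{-1/2}\|q_0\|.$$

**Part 2.** Write $F=\Pi_\Phi\mathcal P\mathbb E_w+\Xi$, and define

$$v=\mathbb E_wq,\qquad u=\gamma\Pi Pv,\qquad g=(q-u)/\Delta t,\qquad m=\mathbb E_wg .$$

Let $\bar v$ solve $\bar v=\gamma P\bar v+\Delta t\,m$, and put $\bar u=\gamma P\bar v$. Then $g=\gamma\widehat Dv+y'$, where $y'\in\mathcal V$ and $\|y'\|\le\|y\|+\eta(\|\Lambda u\|+\|g\|)$. Lemma 3.1 with $z=1/\gamma$, applied to the mean-zero parts, gives $\mathcal N(u,\bar u,m)\le C\|m\|$.

With $f=\mathbb E_w(\gamma\widehat Dv-\gamma D\bar v+y')$, we have

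$$m=\gamma\mathbb E_wD\bar v+f,\qquad\bar v=\gamma\mathcal P_w\bar v+\Delta t\,f,\qquad\|f\|\le C\epsilon\|m\|+C\|y'\|.$$

Iterating the middle equation and using Lemma 2.1(c) gives $\|\bar v^\circ\|\le C\|f\|$. As in Part 1, we obtain first $\|m\|\le C\|f\|$, then $\|m\|+\|\Lambda u\|+\|g\|\le C\|y'\|$, and then $\|y'\|\le2\|y\|$. The claim follows because $\|u\|\le\gamma\|v\|\le\gamma\|u\|+\Delta t\|m\|$. $\square$

### 3.2 Q-learning under a known transition kernel

**Theorem 3.4** (Convergence). *Suppose that $h+\delta+\sqrt{\Delta t}\le\epsilon_0$. There is a norm on $\mathcal V$ in which $\mathcal B$ is a $\gamma$-contraction for every $\beta>0$. Its unique fixed point $\widehat Q$ satisfies, for every $Q_0\in\mathcal V$ and all $\alpha_k\in[0,1]$,*

$$\|Q_n-\widehat Q\|\le C\Delta t^{-1/2}\prod_{k<n}\big(1-\alpha_k(1-\gamma)\big)\,\|Q_0-\widehat Q\|.\tag{12}$$

The product in (12) cannot be improved, because $\mathcal B(Q+1)=\mathcal BQ+\gamma$. With $\alpha_k=1$, the number of iterations is therefore of order $(\beta\Delta t)^{-1}$ up to logarithms, as for exact value iteration.

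*Proof.* Let $\|q\|_\diamond$ be the supremum of $\|F_n\cdots F_1q\|$ over all finite products from $\mathfrak F_{\epsilon_0}$, including the empty one. By Proposition 3.3, this is a norm with

$$\|q\|\le\|q\|_\diamond\le C\Delta t^{-1/2}\|q\|.$$

Every member of $\mathfrak F_{\epsilon_0}$ is nonexpansive in it.

For $q=Q-Q'$ we have $\min_aq\le V_Q-V_{Q'}\le\max_aq$. Mixing a Borel minimizer with a Borel maximizer gives a policy $w$ with $V_Q-V_{Q'}=\mathbb E_wq$. Hence

$$\mathcal BQ-\mathcal BQ'=\gamma F(Q-Q')\quad\text{for some }F\in\mathfrak F_{\epsilon_0}.\tag{13}$$

So $\mathcal B$ is a $\gamma$-contraction in $\|\cdot\|_\diamond$, and step $k$ of (2) has Lipschitz constant at most $1-\alpha_k(1-\gamma)$. $\square$

To state the error bound, let $M=\|r\|_\infty+\|\nabla V^*\|_{H^2}$ and

$$\mathcal E=\inf_{Q\in\mathcal V}\|Q-Q^*\|_*+(1+\beta^{-1})\Big(\inf_{\chi\in W}\|\chi-V^*\|_{H^2}+M\sqrt{\Delta t}\Big).$$

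**Theorem 3.5** (Accuracy after rescaling). *Under the hypothesis of Theorem 3.4, if $\beta\Delta t\le1$, then*

$$\|\mathcal R\widehat Q-Q^*\|_*\le C\mathcal E.\tag{14}$$

*Moreover, let $\pi$ be a Borel greedy policy of any $Q\in\mathcal V$, applied as a continuous feedback. Then $\|V^*-V^\pi\|\le C\|\mathcal RQ-Q^*\|_*$.*

No approximation error in (14) is divided by $\Delta t$. The basis may therefore stay fixed as $\Delta t\to0$, even when its error is far larger than the action gap. For the features of Remark 3.2 with $r(s,\cdot)\in U$, a fixed problem has $\mathcal E=O(h+\sqrt{\Delta t})$, because $V^*\in H^3$ and $Q^*$ is Lipschitz in $s$.

*Proof.* Let $\bar Q$ and $\chi$ attain the two infima in $\mathcal E$. Put

$$e_1=\chi-V^*,\qquad e_2=\bar Q-Q^*,\qquad e_3=V_{\bar Q}-V^*,$$

so that $\|e_3\|\le\|e_2\|_*$. The function $\widetilde Q=\gamma\chi+(1-\gamma)\bar Q\in\mathcal V$ satisfies

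$$V_{\widetilde Q}=V^*+\gamma e_1+(1-\gamma)e_3,\qquad\mathcal R\widetilde Q=Q^*+e_2+\gamma(e_1-e_3).\tag{15}$$

Let $\varkappa=(1-\gamma)/(\beta\Delta t)\in[\gamma,1]$. Using $\mathcal P-I=\Delta t(D-\Lambda)$, we compute

$$
\begin{aligned}
\Delta t\,r+\gamma\mathcal PV_{\widetilde Q}-\widetilde Q={}&\Delta t\big[(1-\varkappa)r+(\gamma-\varkappa)\mathcal LV^*+\gamma(D-\Lambda-\mathcal L)V^*\big]\\
&+\gamma(\gamma\mathcal P-I)e_1+(1-\gamma)(\gamma\mathcal Pe_3-e_2).
\end{aligned}
$$

By Lemma 2.1(b) and (3), the square bracket has norm at most $CM(\beta\Delta t+\sqrt{\Delta t})$. By Lemma 2.1(a), the last two terms have norms at most $C(1+\beta)\Delta t\|e_1\|_{H^2}$ and $C\beta\Delta t\|e_2\|_*$. Thus

$$\|\Delta t\,r+\gamma\mathcal PV_{\widetilde Q}-\widetilde Q\|\le C\beta\Delta t\,\mathcal E.\tag{16}$$

By (13), $q=\widehat Q-\widetilde Q$ solves $q=\gamma Fq+(\mathcal B\widetilde Q-\widetilde Q)$. Take $u$ from Proposition 3.3(2). The map $\mathcal RQ=(Q-\gamma V_Q)/(1-\gamma)$ is $2/(1-\gamma)$-Lipschitz in $\|\cdot\|_*$, and $\mathcal R(Q+u)=\mathcal RQ+u$. Therefore

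$$\|\mathcal R\widehat Q-\mathcal R\widetilde Q\|_*\le\|u\|+\frac{2C_0\|q-u\|}{1-\gamma}\le\frac C{\beta\Delta t}\|\mathcal B\widetilde Q-\widetilde Q\|.\tag{17}$$

Since $\mathcal B\widetilde Q-\widetilde Q$ is the projection of the residual in (16), equations (15)–(17) prove (14).

For the last claim, the feedback $\pi$ defines a diffusion by Girsanov's theorem. Itô's formula gives

$$V^*(s)-V^\pi(s)=\mathbb E_s\int_0^\infty\beta e^{-\beta t}\big[V^*(s_t)-Q^*(s_t,\pi(s_t))\big]dt .$$

The bracket lies between $0$ and $2\sup_a|\mathcal RQ-Q^*|(s_t,a)$. The transition operators of this diffusion are bounded on $H$ uniformly in $t$ and $\pi$, as shown in Appendix A. This proves the claim. $\square$

### 3.3 Data-driven algorithm

Now let $\mathcal A$ be finite. We observe $N$ independent transitions with their rewards, and write $\mathbb E_N$ for the empirical mean. Replace $\mathcal B$ in (2) by

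$$\mathcal B_NQ=\Phi^\top\widehat G^{-1}\,\mathbb E_N\big[\Phi(s,a)\big(\Delta t\,r(s,a)+\gamma V_Q(s')\big)\big],\qquad\widehat G=\mathbb E_N[\Phi\Phi^\top].$$

The same batch is used at every iteration. The map $\mathcal B_N$ does not depend on the choice of basis, so in the analysis we take $\Phi$ orthonormal. Put $\kappa=\sup_{s,a}\|\Phi(s,a)\|_2^2$. For the features of Remark 3.2, both $\kappa$ and $p$ are $O(h^{-d})$.

**Theorem 3.6** (Finite data). *Assume the hypotheses of Theorem 3.5. Let $\zeta\in(0,1)$, and suppose that*

$$N\ge C\zeta^{-1}\kappa p\big(\Delta t^{-1}+p\log(2|\mathcal A|)\big).$$

*With probability at least $1-\zeta$, the map $\mathcal B_N$ is well defined and has a unique fixed point $\widehat Q_N$. On the same event, (12) holds for the empirical iteration with limit $\widehat Q_N$, and*

$$\|\mathcal R\widehat Q_N-Q^*\|_*\le C\mathcal E+\frac{C\|\nabla V^*\|}{\beta}\sqrt{\frac{\kappa}{\zeta N\Delta t}} .$$

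Appendix B contains the proof. The statistical error depends on $N$ and $\Delta t$ only through the total observation time $N\Delta t$. For a fixed basis and small $\Delta t$, the same is true of the sample size condition. Thus the guarantee does not deteriorate when a fixed observation time is sampled more finely.

## 4 Counterexamples

### 4.1 Too few action-independent features

The bound (14) asks $W$, and not only $\mathcal V$, to be a good approximation space. The next result shows that this is unavoidable. It does not use Assumption 2.

**Theorem 4.1.** *Fix $\mathcal V$ and $\beta$. If $\widehat Q_{\Delta t}$ are fixed points of $\mathcal B$ along a sequence $\Delta t\to0$, then*

$$\liminf_{\Delta t\to0}\|\mathcal R\widehat Q_{\Delta t}-Q^*\|_*\ge\liminf_{\Delta t\to0}\|V_{\widehat Q_{\Delta t}}-V^*\|\ge\inf_{\chi\in W}\|\chi-V^*\|.$$

*Proof.* The first inequality holds because $V_{\mathcal RQ}=V_Q$. For the second, we may assume that the lower limit is finite and pass to a subsequence attaining it. Write $\widehat Q=\widehat Q_{\Delta t}$ and $\widehat V=V_{\widehat Q}$. Testing the fixed-point equation with the constant $1$ gives

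$$\int(\widehat V-\widehat Q)\,d\mu=\int(\widehat V-\gamma\mathcal P\widehat V-\Delta t\,r)\,d\mu .$$

The left integrand is nonnegative and the right side is bounded. So $\widehat Q$ is bounded in $L^1(\mu)$. As $\mathcal V$ is finite-dimensional, a further subsequence converges uniformly to some $Q_\infty\in\mathcal V$.

By uniform continuity of $V_{Q_\infty}$, the right side then tends to zero. Since $\mu$ has full support, $Q_\infty=V_{Q_\infty}$. Thus $\widehat V$ converges to an element of $W$. $\square$

For example, let $\mathcal V=\operatorname{span}\{1,Q^*\}$, where $Q^*$ depends on the action. Then $Q^*$ is represented exactly, but $W$ contains only constants, so BE-Q cannot recover a nonconstant $V^*$.

For a second example, take two actions on the circle with one spline block each, and shift the knots of one block by any amount in $(0,h)$. A function lying in both blocks is a periodic polynomial, hence a constant. An arbitrarily small shift therefore destroys the conclusion of Theorem 3.5 while preserving the approximation order of $\mathcal V$.

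### 4.2 Features not closed under averaging

Smallness of $\delta$ cannot be dropped either. The construction adapts the two-state example of Tsitsiklis and Van Roy (1996).

**Theorem 4.2.** *Let $d=1$, $\mathcal A=\{1,2\}$, $b=r=0$ and $\sigma=1$, and let $\mu$ be uniform. For every integer $k\ge1$, there is a space $\mathcal V$ satisfying (A1) and (A2), with $h=1/k$ and $C_0$ independent of $k$, that has the following property. For every $\beta>0$ and all sufficiently small $\Delta t$, iteration (2) diverges from some initial points arbitrarily close to $Q^*=0$, for all step sizes $\alpha_n\in[0,1]$ with $\sum\alpha_n=\infty$.*

*Proof.* Choose a continuous, mean-zero function $\varphi$ on the circle with

$$\varsigma:=\frac{\int\varphi|\varphi|}{\int\varphi^2}>\frac13.$$

A narrow positive bump minus its mean will do. Let $W$ be the trigonometric polynomials of degree less than $k$. Let $\mathcal V$ be spanned by $W\otimes\mathbb R^2$ and the single feature $\psi(s,a)=a\,\varphi(ks)$, which is orthogonal to $W\otimes\mathbb R^2$. The action-independent subspace is $W$, and (A1) and (A2) hold.

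If $Q=t+x\psi$ with $t\in\mathbb R$ and $x>0$, then

$$V_Q(s)=t+x\big(\tfrac32\varphi+\tfrac12|\varphi|\big)(ks).$$

The function $PV_Q$ has period $1/k$, so its projection onto $W\otimes\mathbb R^2$ is constant. Hence $\mathcal BQ=t'+\lambda_{\Delta t}\,x\psi$ for some constant $t'$. Since $\mathbb Ea=3/2$ and $\mathbb Ea^2=5/2$,

$$\lim_{\Delta t\to0}\lambda_{\Delta t}=\tfrac35\big(\tfrac32+\tfrac12\varsigma\big)>1 .$$

For small $\Delta t$, the coefficient $x_n=x_0\prod_{j<n}\big(1+\alpha_j(\lambda_{\Delta t}-1)\big)$ therefore tends to infinity for every $x_0>0$. $\square$

## 5 Conclusion

A vanishing action gap does not by itself break Q-learning. With sufficiently fine product features of the kinds in Remark 3.2, ordinary BE-Q converges globally at every discount rate. Rescaling its output recovers the continuous-time $Q$-function up to the approximation error, uniformly in $\Delta t$ and from finite off-policy data. The method can fail when the feature space has too few action-independent functions, or when it is far from closed under averaging over actions.

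The experiment of Zhu (2026) that prompted our question uses unbounded states and actions and a coarse Gaussian basis without constants. It lies outside our assumptions, so our results do not contradict it. They do show that fixed model error and an $O(\Delta t)$ action gap are not enough to explain it.

Our proofs use a compact state space, action-independent volatility and Gram preconditioning. Whether these restrictions can be removed remains open.

## Appendix A. Proof of Lemma 2.1

Let $X$ be the diffusion with generator $\mathcal L_0$, and put $\vartheta=\sup|\sigma^{-1}c|$. Randomized actions are generated from independent auxiliary variables. By Girsanov's theorem, the law on $[0,t]$ of each controlled process considered here is obtained from that of $X$ by a density $Z$ with

$$\mathbb EZ^2\le e^{\vartheta^2t},\qquad\mathbb EZ^{-1}\le e^{\vartheta^2t}.$$

Cauchy–Schwarz gives, for every $f\in H$ and every Borel set $S$,

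$$|\mathbb E_sf(s_t)|^2\le e^{\vartheta^2t}P_t(f^2)(s),\qquad\mathbb P_s(s_t\in S)\ge e^{-\vartheta^2t}\big(P_t1_S(s)\big)^2.\tag{18}$$

**(a)** The first bound follows by integrating (18) against the invariant density $\rho$. For the second,

$$\Delta t^2|Df(s,a)|^2=\big|\mathbb E_s(Z-1)\big(f(X_{\Delta t})-Pf(s)\big)\big|^2\le(e^{\vartheta^2\Delta t}-1)\big(P(f^2)-(Pf)^2\big)(s).$$

The right side does not depend on $a$. Integrate it and use $\|f\|^2-\|Pf\|^2\le2\Delta t|f|_\Lambda^2$.

**(b)** By (a) and density, we may assume that $f$ is smooth. Itô's formula for $P_{\Delta t-t}f(s_t)$ gives

$$Df(s,a)=\frac1{\Delta t}\int_0^{\Delta t}\mathbb E_s\big[Z\,c(X_t,a)\cdot\nabla P_{\Delta t-t}f(X_t)\big]dt .$$

The field $c$ is bounded and Lipschitz in $s$. Hence $|Df-c\cdot\nabla f|^2(s,a)$ is at most $C$ times the average over $t\in[0,\Delta t]$ of

$$\mathbb E_s\Big[|\nabla(P_{\Delta t-t}f-f)(X_t)|^2+|\nabla f(X_t)-\nabla f(s)|^2+|X_t-s|^2|\nabla f(s)|^2\Big].$$

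This expression does not depend on $a$. After integration against $\rho$, each of its terms is at most $C\Delta t\|\mathcal L_0f\|^2$:

- For the first, use invariance of $\rho$ and $x(1-e^{-tx})^2\le tx^2$.
- For the second, apply $\mathbb E_\rho|g(X_t)-g(X_0)|^2=2\langle g,(I-P_t)g\rangle\le Ct\|\nabla g\|^2$ to the components of $\nabla f$.
- For the third, use $\mathbb E_s|X_t-s|^2\le Ct$.

**(c)** For $t\in[1,2]$, the density of $P_t$ with respect to $\rho$ lies between two positive constants. By the first inequality in (18), controlled transition operators are uniformly bounded on $H$ for $t\le2$, and from $H$ to $L^\infty$ for $t\in[1,2]$. By the Markov property, they are bounded on $H$ uniformly for all $t$. This also applies to continuous feedback, as used in Theorem 3.5.

Let $0\le f\le1$. One of the sets $\{f\ge1/2\}$ and $\{f\le1/2\}$ has $\rho$-measure at least $1/2$. By the second inequality in (18), a controlled transition of duration $t\in[1,2]$ therefore reduces oscillation by a fixed factor less than one.

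Split the product in (c), starting from the right, into blocks of $\lceil1/\Delta t\rceil$ factors. The first block maps $H$ into $L^\infty$. Each further block contracts oscillation, and leftover factors do not increase it. If there is no complete block, use boundedness on $H$. This proves (c).

**(d)** We may assume that $f$ has mean zero. Since $\pi_b$ is bounded, it suffices to treat $s\sim\rho$ with a fixed action $a$. Expanding the square gives

$$\mathbb E(f(s')-f(s))^2=2\Delta t|f|_\Lambda^2-2\Delta t\langle f,Df(\cdot,a)\rangle+\int\big(\mathcal P(f^2)(\cdot,a)-f^2\big)\rho\,ds .$$

Let $g_t\ge0$ solve $\partial_tg=\mathcal L_0g+c(\cdot,a)\cdot\nabla g$ with $g_0=f^2$. Then

$$\frac d{dt}\int g_t\rho=-\int g_t\,\nabla\cdot(\rho c)\le C\int g_t\rho .$$

So the last integral in the expansion is at most $C\Delta t\|f\|^2$. Part (a) and the spectral gap finish the proof. $\square$

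## Appendix B. Proof of Theorem 3.6

**Step 1: uniform deviations.** Let

$$\mathcal M=\{V_Q-V_{Q'}:Q,Q'\in\mathcal V,\ \|Q-Q'\|\le1\}.$$

Its members are bounded by $\sqrt\kappa$. Writing $\Phi=\Phi(s,a)$, define

$$
\begin{aligned}
T_1&=\|\widehat G-I\|_{\rm op},\\
T_2&=\Delta t^{-1}\sup_{u\in W,\ |u|_\Lambda\le1}\big\|(\mathbb E_N-\mathbb E)\big[\Phi\,(u(s')-u(s))\big]\big\|_2,\\
T_3&=\sup_{m\in\mathcal M}\big\|(\mathbb E_N-\mathbb E)[\Phi\,m(s')]\big\|_2 .
\end{aligned}
$$

Bounding operator norms by Frobenius norms gives

$$\mathbb ET_1^2\le\frac{\kappa p}N,\qquad\mathbb ET_2^2\le\frac{C\kappa p}{N\Delta t}.$$

For the second bound, apply Lemma 2.1(d) to a $|\cdot|_\Lambda$-orthonormal basis of the mean-zero part of $W$.

The inequality $V_Q(s)-V_{Q'}(s)>t$ holds exactly when some $a$ satisfies $Q(s,a)-Q'(s,a')>t$ for all $a'$. It is thus decided by the signs of $|\mathcal A|^2$ affine functions of $2p$ parameters. On $k\ge2p$ points $(s,t)$ there are at most $(Ck|\mathcal A|^2/p)^{2p}$ sign patterns. So $\mathcal M$ has VC-subgraph dimension at most $Cp\log(2|\mathcal A|)$.

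We use the following consequence of Theorems 2.6.7 and 2.14.1 of van der Vaart and Wellner (1996). If a pointwise separable class is bounded by $B$ and has VC-subgraph dimension at most $k\ge1$, then each fixed $\phi\in L^2$ satisfies

$$\mathbb E\sup_m|(\mathbb E_N-\mathbb E)[\phi m]|^2\le CkB^2\,\mathbb E\phi^2/N .$$

Summing over the coordinates of $\Phi$ gives $\mathbb ET_3^2\le C\kappa p^2\log(2|\mathcal A|)/N$.

Fix a small constant $\eta'\le1/2$. If the constant in the sample size condition is large enough, Markov's inequality gives $T_1,T_2,T_3\le\eta'$ with probability at least $1-\zeta/2$. We work on this event.

**Step 2: contraction.** Let $q=Q-Q'$ and $u\in W$. Then $V_Q-V_{Q'}=u+m$ with $m=V_{Q-u}-V_{Q'}$. By positive homogeneity, $m\in\|q-u\|\,\mathcal M$. By (A1), $\|m\|\le C_0\|q-u\|$.

Put $Y=u(s')-u(s)+m(s')$. Both the empirical and the population regression reproduce $u$ exactly, so

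$$\mathcal B_NQ-\mathcal B_NQ'=\gamma\big(u+\Phi^\top\widehat G^{-1}\mathbb E_N[\Phi Y]\big),\qquad\mathcal BQ-\mathcal BQ'=\gamma\big(u+\Phi^\top\mathbb E[\Phi Y]\big).$$

Let $S=\Delta t\|\Lambda u\|+\|q-u\|$. Lemma 2.1(a) gives $\|\mathbb E[\Phi Y]\|_2\le CS$. Step 1 gives $\|(\mathbb E_N-\mathbb E)[\Phi Y]\|_2\le C\eta'S$ and $\|\widehat G^{-1}-I\|_{\rm op}\le2\eta'$. The two displayed expressions therefore differ by $\gamma\xi$, where $\|\xi\|\le C\eta'S$.

The function $\xi$ does not depend on $u$. Taking the infimum over $u$ gives $\|\xi\|\le\epsilon_0[q]$, provided that $\eta'$ was chosen small enough. By the Hahn–Banach theorem, there is a linear map $\Xi$ of rank at most one with $\Xi q=\xi$ and $\|\Xi q'\|\le\epsilon_0[q']$ for all $q'\in\mathcal V$.

Thus $\mathcal B_N$ satisfies (13). The proofs of (12) and (17) use no other property of $\mathcal B$, so both hold for $\mathcal B_N$ and $\widehat Q_N$.

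**Step 3: accuracy.** Take $\widetilde Q$ from the proof of Theorem 3.5, and let

$$\widetilde Y=\Delta t\,r(s,a)+\gamma V_{\widetilde Q}(s')-\widetilde Q(s,a).$$

Then $\mathcal B_N\widetilde Q-\widetilde Q=\Phi^\top\widehat G^{-1}\mathbb E_N[\Phi\widetilde Y]$.

By (16), the conditional mean of $\widetilde Y$ given $(s,a)$ has norm at most $C\beta\Delta t\,\mathcal E$. By Lemma 2.1(d) and (15), its expected conditional variance is at most

$$C\Delta t\,|V_{\widetilde Q}|_\Lambda^2\le C\Delta t\big(\|\nabla V^*\|+\beta\mathcal E\big)^2 .$$

By Chebyshev's inequality, outside a further event of probability $\zeta/2$,

$$\|\mathcal B_N\widetilde Q-\widetilde Q\|\le C\beta\Delta t\,\mathcal E+C\Delta t\big(\|\nabla V^*\|+\beta\mathcal E\big)\sqrt{\frac\kappa{\zeta N\Delta t}} .$$

The square root is at most one by the sample size condition. Substituting into (17) and using (15) completes the proof. $\square$
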